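\documentclass[a4paper,10pt]{article}

\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\theoremstyle{definition}
\newtheorem{definition}{Definition}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\prob}{\mathsf{prob}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Acc}{\mathsf{Acc}}
\newcommand{\Cone}{\mathsf{Cone}}
\newcommand{\Pos}{\mathsf{Pos}}

\begin{document}

\title{Exact Acceptance Probabilities of CTMC-Paths on Deterministic Timed Automata:\\ Linear ODEs for Two Clocks, Undecidability for Three}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the exact probability that a continuous-time Markov chain (CTMC) with rational data is accepted by a deterministic timed automaton (DTA), under finite acceptance and without a time bound. For several clocks this probability is known to solve partial differential equations. We show that ordinary differential equations (ODEs) suffice for two clocks, and we determine all values that occur. The two-clock acceptance probabilities from the zero valuation are exactly the quotients of \emph{ODE numbers} that lie in $[0,1]$. An ODE number is a value at time $1$ of a linear ODE whose coefficients are built from transient probabilities of CTMCs. The two-clock threshold problem is equivalent to the zero test for these numbers, whose decidability we leave open. With three clocks, the acceptance probability as a function of the initial valuation can encode any recursively enumerable set. Hence it need not satisfy any algebraic differential equation, and the threshold problem is undecidable, both for a one-state CTMC and for one fixed DTA.
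\end{abstract}

\section{Introduction}

Continuous-time Markov chains (CTMCs) are the standard finite-state model of systems with random delays. Deterministic timed automata (DTA)~\cite{AD} state linear-time requirements on those delays. To verify a CTMC against a DTA, one compares a threshold with the \emph{acceptance probability}, which is the probability that a random path drives the DTA into a final location. One clock can express a deadline. A requirement such as ``meet the deadline, and never stay too long in a degraded mode'' already uses two.

The one-clock case is well understood. Donatelli \emph{et al.}~\cite{DHS} and Chen \emph{et al.}~\cite{CHKM} reduced it to a finite linear system whose coefficients are entries of matrix exponentials. The Lindemann--Weierstrass argument of Aziz \emph{et al.}~\cite{ASSB} then decides the comparison exactly. For several clocks, Chen \emph{et al.} obtained integral equations and partial differential equations (PDEs). Numerical methods were developed by Barbot \emph{et al.}~\cite{BCHKM}, by Fu~\cite{Fu} and by Feng \emph{et al.}~\cite{FKLXZ}. Our starting point is the paper of Fu, which characterizes the acceptance probability by its derivative along the direction of time and approximates it with a proved error bound. These works do not say which numbers are being approximated, whether PDEs are really needed, or whether the comparison with a threshold can be made exactly.

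We address these questions according to the number of clocks. Throughout, CTMCs have rational data, acceptance means reaching a final location, and there is no time bound.
\begin{itemize}\itemsep0pt
\item With two clocks, the variables in the PDEs separate. The acceptance probabilities are given by a linear ODE boundary value problem. Its dimension is linear in the numbers of states and locations, and quadratic in the largest constant (Theorem~\ref{thm:bvp}).
\item Conversely, two clocks simulate every linear ODE over the ring of coefficients that arises. So the two-clock threshold problem is equivalent to the zero test for values of these ODEs, which we call ODE numbers (Theorem~\ref{thm:equiv}). Moreover, a number in $[0,1]$ is a two-clock acceptance probability from the zero valuation if and only if it is a quotient of ODE numbers (Theorem~\ref{thm:char}).
\item With three clocks, the acceptance probability can encode any recursively enumerable set (Theorem~\ref{thm:re}). It can therefore fail to satisfy any algebraic differential equation (Corollary~\ref{cor:hyper}), and the threshold problem is undecidable (Theorem~\ref{thm:undec}).
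\end{itemize}
Thus the reach of algebraic ODEs ends exactly at two clocks. We do not decide the zero test for ODE numbers. Our results show that three is the least number of clocks for undecidability if and only if that test is decidable.

The closest precedent we know for Theorem~\ref{thm:bvp} is due to Asarin \emph{et al.}~\cite{ABD}. They compute the entropy of timed automata with ``$1\frac12$ clocks'' by turning an integral equation into a linear ODE with boundary conditions. Asking which numbers a simple random device can produce is in the spirit of Buffon machines~\cite{FPS}. Undecidability is known for stochastic timed games~\cite{BF,ABKMT} and for clock-dependent probabilistic timed automata~\cite{Sproston}. Those proofs use a player who chooses exact delays, and our setting has no player. We instead store a counter in the number of vanishing moments of a polynomial. We borrow the prime encoding of counters from Minsky~\cite{Minsky}, the simulation of signed weights by probabilities from Turakainen~\cite{Turakainen}, and the use of a vanishing factor to discard bad runs from Benedikt \emph{et al.}~\cite{BDSW}.

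Section~2 fixes the definitions. Section~3 derives the boundary value problem, and Section~4 proves the converse results. Section~5 treats three clocks and is independent of Sections~3 and~4. Section~6 concludes.

\section{Preliminaries}

In this section we recall the two models, following~\cite{Fu}, and define ODE numbers.

\subsection{Continuous-Time Markov Chains}

\begin{definition}
A \emph{CTMC} $\mathcal{M}=(S,L,\mathbf{P},\lambda,\mathcal{L})$ consists of finite sets $S$ of states and $L$ of labels, a rational stochastic matrix $\mathbf{P}$ on $S$, exit rates $\lambda:S\to\mathbb{Q}_{>0}$ and a labelling $\mathcal{L}:S\to L$.
\end{definition}
The chain stays in a state $s$ for an exponential time of rate $\lambda(s)$ and then moves according to $\mathbf{P}(s,\cdot)$. We call each move, including a self-loop, an \emph{event}. It carries the label of the state that is left. The events of a one-state CTMC form a Poisson process.

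A \emph{rate matrix} is a rational square matrix $G$ with nonnegative off-diagonal entries and nonpositive row sums. A \emph{transient function} is a function $t\mapsto(e^{Gt})_{ij}$ for a rate matrix $G$. We use uniformization in the following form. Let $\mu\ge\max_i|G_{ii}|$ be positive. Start the substochastic chain $\Id+G/\mu$ in $i$ and move it once at each event of a Poisson process of rate $\mu$. Then it is in $j$ at time $t$ with probability $(e^{Gt})_{ij}$.

\subsection{Deterministic Timed Automata}

\begin{definition}
A \emph{DTA} $\mathcal{A}=(Q,L,\mathcal{X},\Delta,F)$ has finite sets of locations, letters, clocks and rules, and final locations $F\subseteq Q$. A rule $(q,a,g,X,q')$ has a reset set $X\subseteq\mathcal{X}$ and a guard $g$, which is a conjunction of comparisons of single clocks with natural numbers. For each $q$, $a$ and valuation $\eta\in\mathbb{R}_{\ge0}^{\mathcal{X}}$, exactly one rule starting with $(q,a)$ has a guard satisfied by $\eta$.
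\end{definition}
Between events all clocks grow at unit speed. At an event with label $a$, the enabled rule sets the clocks in $X$ to zero and moves to $q'$. We write $\prob(s,q,\eta)$ for the probability of ever visiting $F$ when $\mathcal{M}$ starts in $s$ and $\mathcal{A}$ starts in $(q,\eta)$. It is well defined~\cite[Corollary~1]{Fu}. For rational $\eta$, one can decide whether it is zero~\cite[Proposition~4]{Fu} and approximate it to any precision~\cite[Section~6]{Fu}. The \emph{threshold problem} asks for the sign of $\prob(s,q,\vec0)-\theta$, given $\mathcal{M},\mathcal{A},s,q$ and $\theta\in\mathbb{Q}$.

Guards reveal the integer parts of the clocks up to any fixed bound. We therefore describe a DTA as a finite control that sees these integer parts at each event. To \emph{halt with payoff} $v\in\{-1,0,1\}$ means to accept with probability $(1+v)/2$ and otherwise to enter a non-final sink. An automaton that halts almost surely with expected payoff $v$ has acceptance probability $(1+v)/2$.

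\subsection{ODE Numbers}

\begin{definition}
Let $\mathcal{R}$ be the $\mathbb{Q}$-linear span of the functions $f(t)\,g(1-t)$, where $f$ and $g$ are transient functions. For a square matrix $A$ over $\mathcal{R}$, let $Y_A$ be the solution of
\[
Y'(t)=A(t)\,Y(t),\qquad Y(0)=\Id .
\]
An \emph{ODE number} is a real number $a^{\top}Y_A(1)\,b$ with rational vectors $a,b$. The \emph{zero problem} asks whether it is zero, given $A$, $a$ and $b$.
\end{definition}

\begin{lemma}\label{lem:ring}
The following statements hold effectively.
\begin{enumerate}\itemsep0pt
\item $\mathcal{R}$ is a ring that contains $\mathbb{Q}$ and is closed under differentiation.
\item The ODE numbers form a ring of computable reals. It contains $h(0)$ and $h(1)$ for every $h\in\mathcal{R}$.
\item If $\Phi'=P\Phi$ and $\Phi(0)=\Id$ for a matrix $P$ of rational polynomials, then the entries of $\Phi(1)$ are ODE numbers.
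\end{enumerate}
\end{lemma}
\begin{proof}
(1) The constant $1$ is a transient function. We have $(e^{Gt})'=Ge^{Gt}$, and $e^{Gt}\otimes e^{Ht}=e^{(G\otimes\Id+\Id\otimes H)t}$.

(2) Sums come from block-diagonal matrices, and products from the identity $Y_A\otimes Y_B=Y_{A\otimes\Id+\Id\otimes B}$. A constant matrix $A=G$ gives the entries of $e^G$. For computability, write
\begin{equation}\label{eq:dyson}
Y_A=\sum_{k\ge0}D_k,\qquad D_0=\Id,\qquad D_{k+1}(t)=\int_0^tA(\sigma)D_k(\sigma)\dd\sigma .
\end{equation}
If $c$ bounds the norm of $A$ on $[0,1]$, then $D_k(1)$ has norm at most $c^k/k!$.

(3) The function $\varphi(t)=1-e^{-t}+te^{-t}$ lies in $\mathcal{R}$, with $\varphi(0)=0$ and $\varphi(1)=1$. We have $\Phi\circ\varphi=Y_A$ for $A=\varphi'\cdot P(\varphi)$.
\end{proof}

\section{A Boundary Value Problem for Two Clocks}

In this section we separate the variables in the two-clock equations. Fix a CTMC and a DTA with clocks $x,y$. Let $T\ge1$ be an integer that bounds the constants in the guards. We make final locations absorbing, which does not change $\prob$. Two valuations that agree after truncation at $T$ satisfy the same guards after every positive delay, so either may be replaced by the other.

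Let $p(\eta)$ be the column vector $(\prob(s,q,\eta))_{(s,q)\in S\times Q}$. For $0\le i,j\le T$, the \emph{cell} $(i,j)$ is the open unit square with lower left corner $(i,j)$. The enabled rules are constant on each cell. For $X\subseteq\{x,y\}$ define a matrix $R^X_{ij}$ on $S\times Q$. Its entry at $((s,q),(s',q'))$ is $\lambda(s)\mathbf{P}(s,s')$ if the rule for $(q,\mathcal{L}(s))$ on the cell resets exactly $X$ and leads to $q'$, and is $0$ otherwise. Let $\Lambda$ be the diagonal matrix of exit rates. Then $G_{ij}=R^{\emptyset}_{ij}-\Lambda$ is a rate matrix.

We parametrize the lower and the left side of each cell by $t\in[0,1]$:
\[
u_{ij}(t)=p(i+t,j),\qquad w_{ij}(t)=p(i,j+1-t).
\]
Put $p_0=p(0,0)$, $p_\infty=p(T,T)$ and $i^+=\min(i+1,T)$. For $(i,j)\ne(T,T)$ write $G=G_{ij}$ and define
\[
h^x_{ij}=R^{\{x\}}_{ij}w_{0j},\qquad h^y_{ij}=R^{\{y\}}_{ij}u_{i0}+R^{\{x,y\}}_{ij}p_0,
\]
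\begin{equation}\label{eq:aux}
\begin{aligned}
\alpha_{ij}(t)&=\int_t^1e^{G(1-\sigma)}h^x_{ij}(\sigma)\dd\sigma,&
\beta_{ij}(t)&=\int_t^1e^{G(\sigma-t)}h^y_{ij}(\sigma)\dd\sigma,\\
\gamma_{ij}(t)&=\int_0^te^{G(t-\sigma)}h^x_{ij}(\sigma)\dd\sigma,&
\delta_{ij}(t)&=\int_0^te^{G\sigma}h^y_{ij}(\sigma)\dd\sigma .
\end{aligned}
\end{equation}
We drop the index $ij$ when the cell is clear.

\begin{lemma}\label{lem:sep}
Let $(i,j)\ne(T,T)$ and $a,b\in[0,1]$. Then $p(i+a,j+b)$ equals
\begin{align*}
&e^{G(1-a)}w_{i^+j}(a-b)+e^{-Gb}\big(\alpha(a-b)-\alpha(1-b)\big)+\beta(a)&&\text{if }a\ge b,\\
&e^{G(1-b)}u_{ij^+}(1+a-b)+e^{-Ga}\big(\delta(1+a-b)-\delta(a)\big)+\gamma(1-b)&&\text{if }a\le b.
\end{align*}
\end{lemma}
\begin{proof}
Without a reset, the valuation leaves the cell after time $\ell=1-\max(a,b)$. Until then, $e^{G\tau}$ is the transition matrix on $S\times Q$ of the paths of duration $\tau$ that have no reset. Condition on the first reset or on reaching time $\ell$, whichever comes first. The Markov property gives
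\[
p(i+a,j+b)=e^{G\ell}p(i+a+\ell,j+b+\ell)+\int_0^\ell e^{G\tau}\big(h^x(1-b-\tau)+h^y(a+\tau)\big)\dd\tau .
\]
Substitute $\sigma=1-b-\tau$ in the first part of the integral and $\sigma=a+\tau$ in the second.
\end{proof}

Taking $(a,b)=(t,0)$ and $(a,b)=(0,1-t)$, we obtain for $(i,j)\ne(T,T)$
\begin{equation}\label{eq:edge}
\begin{aligned}
u_{ij}(t)&=e^{G(1-t)}w_{i^+j}(t)+\alpha_{ij}(t)+\beta_{ij}(t),\\
w_{ij}(t)&=e^{Gt}u_{ij^+}(t)+\gamma_{ij}(t)+\delta_{ij}(t).
\end{aligned}
\end{equation}
The definitions, and conditioning on the first event from $(T,T)$, give
\begin{gather}
u_{TT}(t)=w_{TT}(t)=p_\infty,\label{eq:corner}\\
p_0=u_{00}(0),\qquad
\Lambda p_\infty=R^{\emptyset}_{TT}p_\infty+R^{\{x\}}_{TT}w_{0T}(1)+R^{\{y\}}_{TT}u_{T0}(0)+R^{\{x,y\}}_{TT}p_0 .\label{eq:ends}
\end{gather}
Call $z=(s,q)$ \emph{final} if $q\in F$, and \emph{dead} if $\prob(s,q,(T,T))=0$. Both properties are decidable, and
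\begin{equation}\label{eq:abs}
p_\infty(z)=1\text{ for final }z,\qquad p_\infty(z)=0\text{ for dead }z .
\end{equation}

\begin{lemma}\label{lem:unique}
Equations \eqref{eq:aux}--\eqref{eq:abs} have only one bounded measurable solution $(u,w,p_0,p_\infty)$.
\end{lemma}
\begin{proof}
Define a discrete-time Markov chain. A state is an element $z\in S\times Q$ together with one of the symbols $u_{ij}(t)$, $w_{ij}(t)$, $p_0$, $p_\infty$, which stands for the corresponding valuation. From a side of a cell other than $(T,T)$, the chain follows $\mathcal{M}$ and $\mathcal{A}$ until the first reset or until the cell is left. From $p_\infty$ it follows them until the next event. Its other steps rename $p_0$ to $u_{00}(0)$, and $u_{TT}(t)$ and $w_{TT}(t)$ to $p_\infty$. Equations \eqref{eq:aux}--\eqref{eq:ends} say that a solution is harmonic for this chain.

Follow the first terms on the right of \eqref{eq:edge}, from $u_{ij}$ to $w_{i^+j}$ and from $w_{ij}$ to $u_{ij^+}$. The sum $i+j$ grows at least once in every two steps until $(T,T)$ is reached. Each step lasts at most one time unit, and with probability bounded below it contains no event. So the chain almost surely visits states $(z,p_\infty)$ infinitely often. Each such visit consumes an event, so the chain follows the entire run.

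If $z$ is not dead, then from $(z,p_\infty)$ the chain therefore reaches some $(z',p_\infty)$ with $z'$ final, with positive probability. Since $S\times Q$ is finite, the chain almost surely reaches a state whose value is prescribed by \eqref{eq:abs}. The difference of two solutions is bounded, harmonic and zero on those states. By optional stopping it is zero everywhere.
\end{proof}

\begin{theorem}\label{thm:bvp}
From a CTMC and a two-clock DTA one can compute a matrix $A$ over $\mathcal{R}$ of dimension less than $4(T+1)^2|S||Q|$, matrices $B_0,B_1$ of ODE numbers, and a rational vector $c$, such that
\[
Z'(t)=A(t)Z(t),\qquad B_0Z(0)+B_1Z(1)=c
\]
has exactly one solution. This solution lists $p_0$, $p_\infty$ and the functions \eqref{eq:aux}. Moreover, for all $s,q$ one can compute ODE numbers $\xi_1,\xi_2$ with $\xi_2>0$ and $\prob(s,q,\vec0)=\xi_1/\xi_2$.
\end{theorem}
\begin{proof}
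Let $Z$ list $p_0$, $p_\infty$ and all $\alpha_{ij},\beta_{ij},\gamma_{ij},\delta_{ij}$. We saw that repeated substitution in \eqref{eq:edge} ends at \eqref{eq:corner}. It expresses every $u_{ij}(t)$ and $w_{ij}(t)$, and hence $h^x_{ij}(t)$ and $h^y_{ij}(t)$, as a matrix over $\mathcal{R}$ applied to $Z(t)$. In particular these functions are continuous. Equations \eqref{eq:aux} are then equivalent to
\[
\alpha'=-e^{G(1-t)}h^x,\qquad \beta'=-G\beta-h^y,\qquad \gamma'=G\gamma+h^x,\qquad \delta'=e^{Gt}h^y
\]
with $\alpha(1)=\beta(1)=\gamma(0)=\delta(0)=0$. Together with $p_0'=p_\infty'=0$ this defines $A$. The boundary conditions are these endpoint values, \eqref{eq:ends} and \eqref{eq:abs}. By Lemma~\ref{lem:ring} their coefficients are ODE numbers.

Any solution $Z$ yields, by the same substitution, a solution of \eqref{eq:aux}--\eqref{eq:abs}. Lemma~\ref{lem:unique} determines $u,w,p_0,p_\infty$, and \eqref{eq:aux} then determines $Z$.

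Put $B=B_0+B_1Y_A(1)$. The system $B\,Z(0)=c$ has exactly one solution, so $B$ has full column rank. Thus $\xi_2=\det(B^\top B)$ is positive and $Z(0)=\mathrm{adj}(B^\top B)B^\top c/\xi_2$.
\end{proof}

An analytic function $f$ is \emph{differentially algebraic} if $P(t,f,f',\dots,f^{(r)})=0$ for some $r$ and some nonzero real polynomial $P$.

\begin{corollary}\label{cor:dalg}
For a two-clock DTA, every line segment of valuations splits into finitely many pieces on each of which $\prob(s,q,\cdot)$ is analytic and differentially algebraic.
\end{corollary}
\begin{proof}
Split the segment so that, after truncation at $T$, each piece lies in one closed half of a cell. By Lemma~\ref{lem:sep}, the function on a piece is a polynomial in entries of matrix exponentials and of $Z$, all evaluated at affine functions of the parameter. So it lies in a finitely generated algebra of entire functions that is closed under differentiation. This algebra has finite transcendence degree.
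\end{proof}

\section{The Acceptance Probabilities of Two-Clock Automata}

In this section we prove the converse of Theorem~\ref{thm:bvp}. We first realize a positive multiple of any ODE number as an expected payoff. We then remove the cancellation between positive and negative payoffs.

\subsection{Programs}

A \emph{program} is a finite control with clocks $x,y$ that watches a Poisson process of some integer rate $\mu$. It starts at an event by resetting both clocks. At each event it acts as a DTA does, but it may also draw from finite rational distributions. It must halt almost surely. Let $\Acc$ be the set of acceptance probabilities of programs, and let $\Cone$ be the set of their nonnegative rational multiples.

\begin{lemma}\label{lem:prog}
\begin{enumerate}\itemsep0pt
\item From a program one can compute a CTMC and a two-clock DTA for which some $\prob(s,q,\vec0)$ is the acceptance probability of the program.
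\item $\Acc$ contains $f(1)$ for every transient function $f$, and $\Cone$ is closed under sums and products.
\item If $c_1,c_2\in\Cone$ and $c_1+c_2>0$, then $c_1/(c_1+c_2)\in\Acc$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Let $K$ be a common denominator of the transition probabilities of the program. Take $K$ states with distinct labels, exit rate $\mu$ and uniform transitions. From the second event on, the labels are uniform, mutually independent and independent of the event times. The DTA starts the program at the second event and uses the labels for its draws.

(2) The first claim is uniformization, timed by one clock. A program can be run at any larger rate by ignoring each event with a suitable probability. So programs can call one another. Running two in sequence gives a product, and choosing one at random gives a convex combination.

(3) Write $c_m=\rho_ma_m$ with $\rho_m\in\mathbb{Q}_{\ge0}$ and $a_m\in\Acc$. Choose $m$ with probability $\rho_m/(\rho_1+\rho_2)$ and run the program for $a_m$. If it rejects, start again. If it accepts, halt, and accept exactly when $m=1$.
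\end{proof}

\subsection{Simulating a Linear Differential Equation}

Call a square matrix over $\mathcal{R}$ \emph{$\mu$-testable} if its entries are written as sums of terms $c\,f(t)g(1-t)$ in such a way that
\begin{itemize}\itemsep0pt
\item in each row the numbers $|c|$ add up to at most $\frac12$, and
\item the rate matrices of all $f$ and $g$ have diagonal entries at least $-\mu$.
\end{itemize}
A positive integer $\mu$ is \emph{admissible} for $A$ if $A/\mu$ and $C/\mu$ are $\mu$-testable, where
\[
C=2A-(A'+A^2)/\mu .
\]
Fix expansions of $A$, $A'$ and $A^2$. Then every sufficiently large $\mu$ is admissible. The bound depends only on the rate matrices that occur and on the row sums of the numbers $|c|$.

\begin{proposition}\label{prop:ode}
Let $\mu$ be admissible for $A$. For all indices $i_0,j_0$ one can construct a program with expected payoff $e^{-\mu}\,Y_A(1)_{i_0j_0}$.
\end{proposition}
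\begin{proof}
The program has rate $\mu$. Write $x-y=k+t$ with $k\in\mathbb{Z}$ and \emph{phase} $t\in(0,1]$. The control stores $k$. Between resets, time splits into alternating \emph{periods} on which $(\lfloor x\rfloor,\lfloor y\rfloor)$ is constant:
\begin{itemize}\itemsep0pt
\item an $x$-period starts when $x$ is an integer, has length $t$, and has $\lfloor x\rfloor-\lfloor y\rfloor=k+1$;
\item a $y$-period starts when $y$ is an integer, has length $1-t$, and has $\lfloor x\rfloor-\lfloor y\rfloor=k$.
\end{itemize}
Resetting $x$ at time $\tau$ into an $x$-period changes the phase to $t-\tau$. Resetting $y$ at time $\tau$ into a $y$-period changes it to $t+\tau$. Resetting both clocks changes it to $1$. In each case the new $k$ is known from the integer parts.

The control also stores a sign, initially $+1$, and an index $i$, initially $i_0$. Each instruction below uses the next complete period of the required kind. For a $\mu$-testable matrix $K$, the subroutine $\mathrm{Test}(K)$ works as follows.
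\begin{enumerate}\itemsep0pt
\item Pick a term $c\,f(t)g(1-t)$ of row $i$ with probability $|c|$. With the remaining probability, halt with payoff $0$.
\item Run the uniformized chain of $f$ during an $x$-period and that of $g$ during a $y$-period. Halt with payoff $0$ unless both end in their target states.
\item Multiply the sign by the sign of $c$, and replace $i$ by the column of the term.
\end{enumerate}
Calling $\mathrm{Test}(K)$ multiplies the vector of expected payoffs by $K(t)$. The program has two modes and starts in mode X, at phase $1$.
\begin{description}\itemsep0pt
\item[Mode X.] Watch an $x$-period. If it has an event, reset $x$ at the first one and go to mode Y. Otherwise halt, with the sign as payoff if $i=j_0$ and with payoff $0$ if not.
\item[Mode Y.] Watch a $y$-period. If it has an event, reset $y$ at the first one and call $\mathrm{Test}(C/\mu)$. Otherwise reset both clocks at the next event and call $\mathrm{Test}(A/\mu)$. Then go to mode X.
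\end{description}

A finite control suffices. Each cycle resets both clocks and uses boundedly many periods, so the clocks are bounded during every period in use. A decision due at the end of a period needs no reset at that instant. It is carried out at the next event, whose clock values show which periods have elapsed. The program halts almost surely, since each test halts with probability at least $\frac12$.

Let $v_X(t)$ and $v_Y(t)$ be the vectors, indexed by $i$, of expected payoffs on entering the two modes with phase $t$ and sign $+1$. Let $b$ be the $j_0$-th unit vector. The periods are watched one after another, so
\begin{align*}
v_X(t)&=e^{-\mu t}b+\int_0^t\mu e^{-\mu(t-\sigma)}v_Y(\sigma)\dd\sigma,\\
v_Y(t)&=e^{-\mu(1-t)}\frac{A(1)}{\mu}v_X(1)+\int_t^1\mu e^{-\mu(\sigma-t)}\frac{C(\sigma)}{\mu}v_X(\sigma)\dd\sigma .
\end{align*}
The difference $(d_X,d_Y)$ of two bounded solutions satisfies $\|d_X\|_\infty\le\|d_Y\|_\infty\le\frac12\|d_X\|_\infty$. So there is only one bounded solution.

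Now put $v_X=e^{-\mu t}Y_A(t)b$ and $v_Y=Av_X/\mu$. Then $v_X(0)=b$, $v_Y(1)=A(1)v_X(1)/\mu$, and
\[
v_X'=-\mu v_X+\mu v_Y,\qquad
v_Y'=\Big(\frac{A'+A^2}{\mu}-A\Big)v_X=\mu v_Y-Cv_X .
\]
Integration gives the two equations above. Hence the expected payoff of the program is the $i_0$-th entry of $e^{-\mu}Y_A(1)b$.
\end{proof}

\begin{theorem}\label{thm:equiv}
From a two-clock instance of the threshold problem one can compute an ODE number with the sign of $\prob(s,q,\vec0)-\theta$. From an ODE number $\xi$ one can compute a two-clock instance in which $\prob(s,q,\vec0)-\frac12$ has the sign of $\xi$. Hence the two-clock threshold problem and the zero problem are Turing equivalent.
\end{theorem}
\begin{proof}
For the first claim take $\xi_1-\theta\xi_2$ from Theorem~\ref{thm:bvp}. For the second let $\xi=a^\top Y_A(1)b$ and $K=1+\sum_{i,j}|a_ib_j|$. With probability $|a_ib_j|/K$, run the program of Proposition~\ref{prop:ode} for $(i,j)$ and multiply its payoff by the sign of $a_ib_j$. With the remaining probability, halt with payoff $0$. The expected payoff is $e^{-\mu}\xi/K$, and Lemma~\ref{lem:prog}(1) applies. Finally, the sign of a nonzero ODE number is found by approximation.
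\end{proof}

\begin{remark}
By Lemma~\ref{lem:ring}(3), a two-clock decision procedure would also decide, for any $V\in\mathbb{Q}[z]$, whether $f''=Vf$ has a nonzero solution with $f(0)=f(1)=0$. This is a zero test for a class of D-finite numbers in the sense of~\cite{HK}. We know no algorithm even for this special case.
\end{remark}

\subsection{The Set of Values}

\begin{theorem}\label{thm:char}
A number in $[0,1]$ equals $\prob(s,q,\vec0)$ for some CTMC and some two-clock DTA if and only if it is a quotient of two ODE numbers.
\end{theorem}
\begin{proof}
Necessity is Theorem~\ref{thm:bvp}. For sufficiency define
\[
\Pos=\{\xi\in\mathbb{R}\mid e^{-\mu}\xi\in\Cone\text{ for some integer }\mu\ge0\}.
\]
Since $e^{-1}\in\Acc$, a witness $\mu$ can always be increased. Hence $\Pos$ is closed under sums and products. It contains $\mathbb{Q}_{\ge0}$ and $e$.

It suffices to show that every positive ODE number is in $\Pos$. Indeed, the values $0$ and $1$ are trivial, and any other quotient in $[0,1]$ is $\xi_1/\xi_2$ with $0<\xi_1<\xi_2$. We then apply Lemma~\ref{lem:prog}(3) to $e^{-\mu}\xi_1$ and $e^{-\mu}(\xi_2-\xi_1)$ for a large $\mu$.

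\textbf{Step 1: a seminorm.} Put
\[
\|\xi\|=\inf\{\rho\in\mathbb{Q}_{\ge0}\mid \rho+\xi\in\Pos\text{ and }\rho-\xi\in\Pos\}.
\]
This is subadditive, absolutely homogeneous for rational scalars, and at least $|\xi|$. Every rational $\rho>\|\xi\|$ satisfies $\rho\pm\xi\in\Pos$.

Consider four states in a row that are left at rates $1,1,2,2$. Starting from the first, the probability of being in the fourth at time $1$ is
\[
\int_0^1\sigma e^{-\sigma}\cdot2(1-\sigma)e^{-2(1-\sigma)}\dd\sigma=2e^{-2}(3-e).
\]
So $3-e\in\Pos$, and hence $3^\mu-e^\mu=(3-e)\sum_{k<\mu}3^ke^{\mu-1-k}\in\Pos$.

Let $\mu$ be admissible for $A$ and let $\xi$ be an entry of $Y_A(1)$. Proposition~\ref{prop:ode} gives $1\pm e^{-\mu}\xi\in\Cone$, so $e^\mu\pm\xi\in\Pos$. Adding $3^\mu-e^\mu$, we obtain
\begin{equation}\label{eq:norm}
\|Y_A(1)_{ij}\|\le3^\mu .
\end{equation}

\textbf{Step 2: the series \eqref{eq:dyson} converges in the seminorm.} For $K\ge1$ consider the block system
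\[
Z_0'=AZ_0,\quad Z_0(0)=\Id,\qquad Z_k'=2AZ_{k-1},\quad Z_k(0)=0\quad(1\le k\le K).
\]
By induction, $Z_K=2^K(Y_A-\sum_{k<K}D_k)$. Let $A_K$ be the matrix of this system, so that $Z_K$ is a block of $Y_{A_K}$. Each block row of $A_K$, $A_K'$ or $A_K^2$ has at most one nonzero block. This block is $A$, $A'$ or $A^2$ respectively, times $1$, $2$ or $4$. So a single $\mu$ is admissible for all $A_K$. By \eqref{eq:norm}, each entry of $Y_A(1)-\sum_{k<K}D_k(1)$ has seminorm at most $2^{-K}3^\mu$.

\textbf{Step 3: the rationals are dense.} Let $\mathcal{F}$ be the set of functions $a^\top e^{Mt}b$ with $M,a,b$ rational. It is closed under sums, products and integration from $0$. Let $\mathcal{F}_1$ be the ring of their values at $1$. For a constant rational matrix all $D_k(1)$ are rational. So by Step~2 every element of $\mathcal{F}_1$ is a limit of rationals in the seminorm.

Since $e^{G(1-t)}=e^Ge^{-Gt}$, every element of $\mathcal{R}$ is an $\mathcal{F}_1$-linear combination of functions in $\mathcal{F}$. For any $A$ over $\mathcal{R}$, the same then holds for the entries of $D_k(t)$. Thus the entries of $D_k(1)$ lie in $\mathcal{F}_1$. By Step~2 again, every ODE number is a limit of rationals in the seminorm.

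Finally, let $\xi>0$ be an ODE number. Choose $\rho\in\mathbb{Q}$ with $\|\xi-\rho\|<\xi/2$. Then $\rho>\xi/2>\|\xi-\rho\|$, and so $\xi=\rho+(\xi-\rho)\in\Pos$.
\end{proof}

Thus the two-clock acceptance probabilities are the intersection of a field with $[0,1]$. They include $e^{-1/e}$, obtained from $A=-e^{-t}e^{-(1-t)}$. By Lemma~\ref{lem:ring}(3) they also include $\sin1$ and $\int_0^1e^{-z^2}\dd z$.

\section{Three Clocks and Recursively Enumerable Sets}

In this section we show that three clocks can simulate counter machines. We first let the clocks apply integral operators in two variables. We then construct polynomials on which these operators multiply a counter exactly. Unless stated otherwise, the CTMC is the one-state chain of rate $1$, with state $s$.

\subsection{Integral Operators}

A \emph{sampler} is a finite control with two registers $r_1,r_2\in[0,1)$. It performs steps until it halts with a payoff; a run that never halts has payoff $0$. A \emph{coin step} gives the control a fair bit. A \emph{sampling step} draws $z$ uniformly from $(0,1)$ and has one of the forms below, where $m\in\{1,2\}$. If its condition fails, the sampler halts with payoff $0$. The last column is the expected payoff before the step when $f(r_1,r_2)$ is the expected payoff after it.
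\[
\begin{array}{l|l|l|l}
\text{step}&\text{condition}&\text{update}&\text{operator}\\\hline
\Id&\text{none}&\text{none}&f\\
X_m&z<r_m&\text{none}&r_mf\\
I_m&z<r_m&r_m:=z&\int_0^{r_m}f|_{r_m=z}\dd z\\
\Pi_m&\text{none}&r_m:=z&\int_0^1f|_{r_m=z}\dd z\\
J&z<\min(r_1,r_2)&\text{subtract $z$ from both}&\int_0^{\min(r_1,r_2)}f(r_1-z,r_2-z)\dd z
\end{array}
\]
We use the name of a step also for its operator on continuous functions on $[0,1]^2$. A word of steps, executed from left to right, acts as the product of its operators.

\begin{lemma}\label{lem:sampler}
Suppose that any $D$ consecutive steps of a sampler include $I_1$, $I_2$ and $J$, for a given $D$. Then one can construct a one-letter DTA with clocks $x_0,x_1,x_2$ and a location $q$ such that for $t\in[0,1)$
\[
\prob(s,q,(0,t,0))=\tfrac12+\tfrac12\,\mathbb{E}\big[\mathrm{payoff}\cdot e^{-a}(2e^{-2})^b\big].
\]
Here the sampler starts with registers $(t,0)$, and $a$ and $b$ count its sampling steps and coin steps. The DTA ignores all events in the first time unit.
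\end{lemma}
\begin{proof}
\emph{Registers.} Write $x_m-x_0=k_m+r_m$ with $k_m\in\mathbb{Z}$ and $r_m\in[0,1)$. The control stores $k_1,k_2$. A sampling step is executed at an event, with $z=1-\mathrm{frac}(x_0)$. We disregard ties, which have probability zero. Then
\[
\lfloor x_m\rfloor-\lfloor x_0\rfloor-k_m=\lfloor1-z+r_m\rfloor
\]
is $1$ if $z<r_m$ and $0$ otherwise. So guards decide the conditions. Resetting $x_m$ performs $r_m:=z$. If $z<\min(r_1,r_2)$, resetting $x_0$ subtracts $z$ from both registers. In each case the new $k_m$ are known from the integer parts.

\emph{Windows.} At time $0$, and just after executing a step, the DTA plans the next step. It picks a clock $x_h$ that this step will not reset, and records $\nu=\lfloor x_h\rfloor$. The \emph{window} of the step is the time interval on which $\nu+3<x_h<\nu+3+\ell$. Here $\ell=1$ for a sampling step and $\ell=2$ for a coin step. The window starts more than two time units later, hence after the previous window has ended. It ends at most five time units later.

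The step is executed at the first event in its window. For a coin step, the bit tells which half of the window contains that event. Events outside windows are ignored. If a window contains no event or more than one, the DTA halts with payoff $0$. Guards on $x_h$ detect both cases at the next event, because $x_h$ is not reset before a later window. When the sampler halts, the DTA makes this check for the last window and then adopts the payoff.

By the hypothesis on $D$, every clock is at most $5D+1$ whenever a step is executed. So a finite control suffices.

\emph{Probabilities.} Each window is determined before it starts and lies after all earlier windows. Given the past, it contains exactly one event with probability $\ell e^{-\ell}$, and that event is then uniformly distributed in it. In particular $z$ is uniform and the bits are fair. So the DTA halts almost surely, and its expected payoff is the stated expectation.

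It remains to implement payoff $0$. The DTA resets all clocks and attempts a coin step. It repeats this until a window contains exactly one event, and accepts according to the resulting bit.
\end{proof}

A DTA cannot use a clock that has outgrown its constants, so the reference clock $x_0$ must be reset regularly. This moves both registers. The following identity lets us do so at no cost:
\begin{equation}\label{eq:refresh}
I_1I_2=JI_1+JI_2 .
\end{equation}
Indeed, $I_1I_2f$ vanishes on both axes, and its derivative in the direction $(1,1)$ is $I_1f+I_2f$.

Let $\mathcal{K}$ be the $\mathbb{Q}$-span of the operators $O(I_1I_2)^2O'$, where $O$ and $O'$ are words in the $X_m$, $I_m$ and $\Pi_m$. The \emph{coefficient norm} of a polynomial or power series is the sum of the absolute values of its coefficients.

\begin{proposition}\label{prop:series}
Let $H$ be a square matrix over $\mathcal{K}$, let $\phi$ be a vector over $\mathbb{Q}[r_1,r_2]$, and let $i$ be an index. One can construct a sampler as in Lemma~\ref{lem:sampler} whose DTA satisfies
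\[
\prob(s,q,(0,t,0))=\tfrac12+\tfrac12\sum_{n\ge0}\kappa^{n+1}(H^n\phi)_i(t,0)\qquad(0\le t<1).
\]
Here $\kappa$ is a positive integer times a negative integer power of $e$, and the series converges in the coefficient norm.
\end{proposition}
\begin{proof}
Let $h$ be a common denominator. Write each entry of $hH$ as a sum of signed words $\pm O(I_1I_2)^2O'$, with repetitions. Apply \eqref{eq:refresh} to one of the two factors $I_1I_2$, so that every word contains $I_1$, $I_2$ and $J$. Write each entry of $h\phi$ as a sum of signed words in $X_1,X_2$ applied to the constant $1$. For each row, list its words from $hH$ and from $h\phi$. Pad all words with $\Id$ to a common length $a\ge1$. Pad all lists with blank items to a common length $2^b$.

The sampler keeps a row index, initially $i$, and a sign, initially $+1$. In each round it tosses $b$ coins to select an item of the current list. On a blank item it halts with payoff $0$. Otherwise it executes the word and multiplies its sign by that of the word. After a word from $hH$ it moves to the column index of that word. After a word from $h\phi$ it halts with the sign as payoff.

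Every round but the last contains $I_1$, $I_2$ and $J$, so Lemma~\ref{lem:sampler} applies. The runs with $n+1$ rounds contribute $\kappa^{n+1}(H^n\phi)_i$ to the expectation, where $\kappa=h2^{-b}e^{-a}(2e^{-2})^b=he^{-a-2b}$.

The operators $X_m,I_m,\Pi_m$ do not increase the coefficient norm. Before \eqref{eq:refresh} is applied, each row of $hH$ has at most $2^b$ words. So $\kappa H$ has norm at most $e^{-a}(2e^{-2})^b<1$.
\end{proof}

\subsection{A Counter Made of Polynomials}

On $\mathbb{Q}[t]$, let $X$ be multiplication by $t$ and let $I$ be integration from $0$. The operator $I$ is injective. Integration by parts gives $XI=IX+I^2$, and therefore
\begin{equation}\label{eq:comm}
XI^k=I^k(X+kI),\qquad I^kX=(X-kI)I^k .
\end{equation}
Let $\mathcal{O}_d$ be the $\mathbb{Q}$-span of the words in $X,I$ with at least $d$ letters $I$. By \eqref{eq:comm}, $\mathcal{O}_d=I^d\mathcal{O}_0=\mathcal{O}_0I^d$.

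Put $\omega=t(1-t)$ and $g_n=\omega^n/n!$. In analogy with Rodrigues' formula, define
\[
\psi_n=\frac{\mathrm{d}^n}{\mathrm{d}t^n}\,g_{2n},\qquad
\Psi_n=\begin{pmatrix}\psi_n\\ nI\psi_n\end{pmatrix}\qquad(n\ge0).
\]
So $\Psi_0=(1,0)^\top$. The polynomial $\psi_n$ has degree $3n$ and vanishes at $0$ to order exactly $n$. Since $g_{2n}$ vanishes to order $2n$ at $0$ and at $1$, we have $I^k\psi_n=g_{2n}^{(n-k)}$ for $k\le n$. This and integration by parts give
\begin{equation}\label{eq:moments}
\begin{gathered}
\int_0^1I^k\psi_n=\int_0^1t^k\psi_n=0\quad(k<n),\\
\int_0^1I^n\psi_n=\frac{(-1)^n}{n!}\int_0^1t^n\psi_n=\int_0^1g_{2n}>0 .
\end{gathered}
\end{equation}
The point of the next lemma is that its matrices do not depend on $n$ or $k$.

\begin{lemma}\label{lem:ops}
For each integer $p\ge2$ one can compute $2\times2$ matrices $A_{p,j}$ and $C_{p,j}$ over $\mathcal{O}_{p-2}$, for $j=0,1,2$, such that for all $n,k\ge0$
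\[
A_{p,j}\Psi_n=n^j\,\Psi_{n+p},\qquad
\sum_{j=0}^2k^j\,C_{p,j}\,I^k\Psi_n=(n-k)\,I^{k+p}\Psi_n .
\]
\end{lemma}
\begin{proof}
For an operator $O$ write $\omega(O)=O-O^2$ and $\omega'(O)=1-2O$. We have $g_{n+1}=I\omega'(X)g_n$, and hence $\omega(X)g_{2n}=(2n+1)I\omega'(X)g_{2n}$. Insert $g_{2n}=I^n\psi_n$, move $I^n$ to the left by \eqref{eq:comm}, and cancel it:
\[
\omega(X+nI)\,\psi_n=(2n+1)\,I\,\omega'(X+nI)\,\psi_n .
\]
Using $XI=IX+I^2$, the two operators expand to
\[
\omega(X)+n\,\omega'(X)I+(n-n^2)I^2\quad\text{and}\quad I\omega'(X)+2n\,\omega'(X)I+(2n-4n^2)I^2 .
\]
Solving for $n^2I^2\psi_n$ gives
\begin{equation}\label{eq:E}
nI\Psi_n=E\Psi_n,\qquad
E=\begin{pmatrix}0&1\\ \frac13\big(I\omega'(X)-\omega(X)\big)&\frac13\big(\omega'(X)+I\big)\end{pmatrix}.
\end{equation}

The same manipulation applied to $g_{2n+2}=I\omega'(X)I\omega'(X)g_{2n}$ gives
\[
\psi_{n+1}=I\,\omega'(X+(n+1)I)\,\omega'(X+nI)\,\psi_n .
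\]
Here every factor $n$ comes with its own factor $I$, and there is one further $I$. The same is true of $(n+1)I\psi_{n+1}$. So $\Psi_{n+1}$ is a finite sum of terms $n^iO\Psi_n$, where $O$ is a matrix over $\mathcal{O}_{i+1}$ that does not depend on $n$. Replacing $n$ by $n+1$ in the coefficients preserves this form. By iteration, $n^j\Psi_{n+p}$ is a finite sum of terms $n^iO\Psi_n$ with $O$ over $\mathcal{O}_{i+p-j}$.

If $i\ge1$, write $O=O'I$ with $O'$ over $\mathcal{O}_{i-1+p-j}$. By \eqref{eq:E}, $n^iO\Psi_n=n^{i-1}O'E\Psi_n$. Repeating this removes all powers of $n$. It leaves a matrix $A_{p,j}$ over $\mathcal{O}_{p-j}\subseteq\mathcal{O}_{p-2}$.

For the second identity, let $E_k$ be $E$ with $X$ replaced by $X-kI$. It is a polynomial in $k$ of degree at most $2$, with coefficients over $\mathcal{O}_0$. By \eqref{eq:comm} and \eqref{eq:E},
\[
E_kI^k\Psi_n=I^kE\Psi_n=nI^{k+1}\Psi_n .
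\]
Take $C_{p,j}$ to be the coefficient of $k^j$ in $I^{p-1}(E_k-kI)$.
\end{proof}

In tensor products below, the first factor refers to the variable $r_1$ and the second to $r_2$. We represent a positive integer $N$ by $\Psi_{4N}\otimes\Psi_0$ or by $\Psi_0\otimes\Psi_{4N}$.

\begin{proposition}\label{prop:mult}
For positive integers $a,b$ one can compute $4\times4$ matrices $U,V$ over $\mathcal{K}$ with the following property. Let $N$ be a positive multiple of $b$, and let $\ell\ge1$. Then
\[
VU^{\ell-1}(\Psi_{4N}\otimes\Psi_0)
\]
is a positive rational multiple of $\Psi_0\otimes\Psi_{4aN/b}$ if $\ell=N/b$, and is zero otherwise.
\end{proposition}
\begin{proof}
Define
\[
U=\sum_{j=0}^2\Big(\frac ba\Big)^j\,C_{4b,j}\otimes A_{4a,j},\qquad
V=\left(\begin{pmatrix}\Pi_1&0\\0&0\end{pmatrix}\otimes\Id\right)U .
\]
The matrices $C_{4b,j}$ and $A_{4a,j}$ are over $\mathcal{O}_2=I^2\mathcal{O}_0$, and operators in different variables commute. So $U$ and $V$ are over $\mathcal{K}$. Since $(b/a)^j(4ai)^j=(4bi)^j$, Lemma~\ref{lem:ops} gives, for all $i\ge0$,
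\[
U\big(I^{4bi}\Psi_{4N}\otimes\Psi_{4ai}\big)=4(N-bi)\cdot I^{4b(i+1)}\Psi_{4N}\otimes\Psi_{4a(i+1)} .
\]
It follows that
\[
VU^{\ell-1}(\Psi_{4N}\otimes\Psi_0)=\prod_{i=0}^{\ell-1}4(N-bi)\cdot\Big(\int_0^1I^{4b\ell}\psi_{4N}\Big)\cdot\Psi_0\otimes\Psi_{4a\ell}.
\]
If $\ell>N/b$, the product vanishes. If $\ell<N/b$, the integral vanishes by \eqref{eq:moments}. If $\ell=N/b$, both are positive rationals.
\end{proof}

\subsection{The Encoding and Its Consequences}

\begin{theorem}\label{thm:re}
From a machine that recognizes a recursively enumerable set $W\subseteq\mathbb{N}_0$ one can compute a one-letter three-clock DTA and a location $q$ such that, for the one-state CTMC of rate $1$,
\[
\prob(s,q,(0,t,0))=\frac12+\sum_{k\in W}c_k\,\psi_{2^{k+2}}(t)\qquad(0\le t<1).
\]
Each $c_k$ is a positive rational times a negative integer power of $e$. The series converges in the coefficient norm.
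\end{theorem}
\begin{proof}
\emph{A machine with one register.} We use a finite directed multigraph with a start vertex, a halting vertex and a modulus $M$. Each edge $\varepsilon$ carries a residue $\rho_\varepsilon$ modulo $M$ and a multiplier $a_\varepsilon/b_\varepsilon$, where $b_\varepsilon$ divides both $M$ and $\rho_\varepsilon$. The register $N$ starts at $1$. The edge $\varepsilon$ may be taken when $N\equiv\rho_\varepsilon\pmod M$, and it replaces $N$ by $a_\varepsilon N/b_\varepsilon$.

Such a graph simulates a counter machine by storing the counters as exponents of primes in $N$, with $M$ the product of these primes~\cite{Minsky}. Our graph first guesses $k$ by multiplying $k$ times by $6$. It then simulates a deterministic counter machine that halts exactly on $W$. This machine takes the exponent of $3$ as input and uses only odd primes. Finally the graph empties all counters of odd primes. So the halting runs are in bijection with $W$, and the run for $k$ ends with $N=2^k$. By inserting a move with multiplier $1$ after every move, we make all halting runs have even length.

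\emph{The matrix $H$.} For an edge $\varepsilon$, let $U_{\varepsilon,1},V_{\varepsilon,1}$ be the matrices of Proposition~\ref{prop:mult} for $a_\varepsilon,b_\varepsilon$. Let $U_{\varepsilon,2},V_{\varepsilon,2}$ be the same with the two tensor factors exchanged. The matrix $H$ has $4\times4$ blocks indexed by \emph{nodes}. The nodes are a symbol $\mathsf{out}$ and the triples $(\varepsilon,i,m)$ with $i\in\mathbb{Z}/M$ and $m\in\{1,2\}$. From $(\varepsilon,i,m)$ we draw the following labelled arrows:
\begin{itemize}\itemsep0pt
\item to $(\varepsilon,i+1,m)$, labelled $U_{\varepsilon,m}$;
\item to $(\varepsilon',0,3-m)$, labelled $V_{\varepsilon,m}$, for every edge $\varepsilon'$ that leaves the target of $\varepsilon$ and has $\rho_{\varepsilon'}\equiv a_\varepsilon(i+1)\pmod M$;
\item to $\mathsf{out}$, labelled $V_{\varepsilon,m}$, if the target of $\varepsilon$ is the halting vertex.
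\end{itemize}
The label of an arrow is the block of $H$ in the row of its head and the column of its tail. All other blocks are zero. The vector $\phi$ has the block $\Psi_4\otimes\Psi_0$ at each node $(\varepsilon,0,1)$ for which $\varepsilon$ leaves the start vertex and $\rho_\varepsilon\equiv1$. Its other blocks are zero.

\emph{Correctness.} The block of $H^n\phi$ at $\mathsf{out}$ is a sum over paths of $n$ arrows. Such a path is a sequence of edges $\varepsilon$, each with a number $\ell\ge1$ of arrows, and for each edge it applies $V_{\varepsilon,m}U_{\varepsilon,m}^{\ell-1}$.

Suppose that before $\varepsilon$ the vector is a positive rational multiple of the representation of $N$ in factor $m$, and that $N\equiv\rho_\varepsilon\pmod M$. This holds initially with $N=1$. Then $b_\varepsilon$ divides $N$. By Proposition~\ref{prop:mult}, the path contributes zero unless $\ell=N/b_\varepsilon$. In that case the new vector is a positive rational multiple of the representation of $a_\varepsilon\ell$ in factor $3-m$. The arrows then offer exactly the edges enabled at this value.

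So the paths with a nonzero contribution correspond one-to-one to the halting runs. These runs have even length. Hence the run for $k$ contributes a positive rational multiple of $\Psi_{2^{k+2}}\otimes\Psi_0$, whose first component is $\psi_{2^{k+2}}(r_1)$. Apply Proposition~\ref{prop:series} to the first index of the block $\mathsf{out}$.
\end{proof}

Corollary~\ref{cor:dalg} therefore fails for three clocks. The proof is the classical gap argument of Maillet and Ostrowski (see~\cite{LR}), which we include.

\begin{corollary}\label{cor:hyper}
There is a three-clock DTA for which, over the one-state CTMC, $t\mapsto\prob(s,q,(0,t,0))$ is analytic on $(0,1)$ and is not differentially algebraic on any subinterval.
\end{corollary}
\begin{proof}
Take $W=\{k^2\mid k\ge1\}$ and put $n_k=2^{k^2+2}$. The function is a power series $f$ that converges in the unit disc. Let $f_k$ be the partial sum in Theorem~\ref{thm:re} up to $\psi_{n_k}$. It has degree $3n_k$, while $f-f_k$ has order exactly $n_{k+1}$ at $0$. Note that $n_{k+1}/n_k\to\infty$.

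Suppose that $P[f]:=P(t,f,\dots,f^{(r)})$ vanishes on a subinterval, hence on the disc. Choose $P\ne0$ of least total degree. Then its linearization $\mathcal{D}=\sum_i(\partial P/\partial f^{(i)})[f]\,\mathrm{d}^i/\mathrm{d}t^i$ at $f$ is nonzero. So there are an integer $\nu$ and a nonzero polynomial $\chi$ with $\mathcal{D}\,t^n=\chi(n)t^{n+\nu}+O(t^{n+\nu+1})$ for all $n\ge r$.

The polynomial $P[f_k]$ has degree $O(n_k)$ and order at least $n_{k+1}-r$. So it is zero for large $k$. Taylor's formula then shows that $\mathcal{D}(f-f_k)$ has order at least $2(n_{k+1}-r)$. But its order is $n_{k+1}+\nu$ as soon as $\chi(n_{k+1})\ne0$. This is a contradiction for large $k$.
\end{proof}

\begin{theorem}\label{thm:undec}
For three-clock DTA, the question whether $\prob(s,q,\vec0)>\frac12$ is $\Sigma^0_1$-complete, and hence undecidable. This holds in each of the following settings:
\begin{enumerate}\itemsep0pt
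\item the CTMC is the one-state chain of rate $1$, and the DTA is the input;
\item the DTA is one fixed automaton, and the CTMC is the input.
\end{enumerate}
In both settings, hardness holds on instances whose acceptance probability is either exactly $\frac12$ or a transcendental number greater than $\frac12$.
\end{theorem}
\begin{proof}
Membership in $\Sigma^0_1$ follows from approximability~\cite{Fu}. In the notation of Theorem~\ref{thm:re}, let $v(t)=2\sum_{k\in W}c_k\psi_{2^{k+2}}(t)$ be the expected payoff from the valuation $(0,t,0)$.

(1) Given a Turing machine, let $W=\{0\}$ if it halts and $W=\emptyset$ otherwise. Prefix the sampler behind Theorem~\ref{thm:re} with the five steps $\Pi_1X_1^4$, and apply Lemma~\ref{lem:sampler} with $t=0$. The expected payoff of the DTA is $e^{-5}\int_0^1t^4v(t)\dd t$. If the machine does not halt, this is zero. If it halts, then by \eqref{eq:moments} it is a positive rational times a negative integer power of $e$.

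(2) Fix a $\Sigma^0_1$-complete set $W$ and let $\mathcal{A}_W$ be its automaton. Given $k$, put $n=2^{k+2}$. By \eqref{eq:moments}, the matrix $(\int_0^1t^j\psi_i)_{0\le i,j\le n}$ is triangular with nonzero diagonal. So we can compute a rational polynomial $\pi=\sum_{j\le n}\pi_jt^j$ with $\int_0^1\pi\psi_n=1$ and $\int_0^1\pi\psi_i=0$ for $i<n$. For $i>n$ this integral vanishes by \eqref{eq:moments}.

Put $K=\sum_j|\pi_j|\,j!$. Take a CTMC with all exit rates $1$ that, with probability $|\pi_j|\,j!/K$, emits the labels
\[
\sharp,\quad\mathrm{sign}(\pi_j),\quad\underbrace{\mathsf{a},\dots,\mathsf{a}}_{j},\quad\mathsf{b},\mathsf{b},\dots
\]
The fixed DTA stores the sign and resets all clocks when it reads it. It halts with payoff $0$ unless the following time unit contains exactly one $\mathsf{b}$-event. At that event, at time $t<1$, it resets $x_0$ and $x_2$. From then on it runs $\mathcal{A}_W$, ignoring labels, and multiplies the payoff by the stored sign.

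Since $\mathcal{A}_W$ ignores its first time unit, the guard $x_1<1$ detects a second $\mathsf{b}$-event without affecting $\mathcal{A}_W$. Given $j$, the time $t$ has density $t^je^{-t}/j!$, and the check succeeds with probability $e^{-(1-t)}$. The expected payoff is therefore
\[
\frac{e^{-1}}{K}\int_0^1\pi(t)v(t)\dd t ,
\]
which is $2e^{-1}c_k/K$ if $k\in W$ and $0$ otherwise.

The last claim of the theorem follows because $e$ is transcendental.
\end{proof}

\begin{remark}
It is thus also undecidable whether a three-clock acceptance probability equals $\frac12$, and whether it is rational. Moreover, a nonzero distance to the threshold has no computable positive lower bound. So no computable choice of grid width turns the scheme of~\cite{Fu} into a decision procedure.
\end{remark}

\section{Conclusion and Future Work}

For rational CTMCs and finite acceptance, we have shown how the exact acceptance probability depends on the number of clocks. Two clocks give a linear ODE boundary value problem, and the values from the zero valuation are precisely the quotients of ODE numbers in $[0,1]$. Three clocks can encode any recursively enumerable set, which rules out both algebraic ODEs and a general decision procedure.

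The decidability of the two-clock threshold problem remains open. By Theorem~\ref{thm:equiv} it is now a question about values of linear ODEs, with no reference to automata. Two further directions are to characterize the three-clock values in the manner of Theorem~\ref{thm:char}, and to evaluate the boundary value problem of Theorem~\ref{thm:bvp} as a numerical method.

\end{document}
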